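# How Many Outcome-Blind Components Does the Highly Adaptive Lasso Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component highly adaptive (PC-HA) estimators replace the spline basis of the Highly Adaptive Lasso (HAL) by a working model computed from the covariates alone. We study how small such a model can be.

For every covariate distribution on $[0,1]^d$, we construct $\exp\{O(d^{1/3}\ell^{2/3}\log^{4/3}(ed/\ell))\}$ features whose span approximates the unit ball of sectional variation within $\epsilon$, where $\ell=\log(d/\epsilon)\le d$. For Lipschitz convex losses and bounded least squares, this gives polynomial-time estimators with vanishing excess risk up to dimension $\log^3n$, apart from $\log\log n$ factors. Fixed kernels and the original PC working model fail at dimension $\log^2n$, under polynomial bounds on norm and conditioning respectively. We do not prove that the cube root is optimal.

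In fixed dimension, with a design density bounded above and below, we find the exact exponent. The generalized lasso on the leading $n^a$ principal components of the $k$-th order basis attains the least squares HAL rate if $a>(2k+2)/\{(2k+1)(2k+3)\}$. Below this threshold, no outcome-blind working model does.

## 1. Introduction

HAL minimizes an empirical risk over tensor product splines under an $L_1$ bound on the coefficients [2, 3]. With $n$ observations and $d$ covariates, its zero-order basis has about $n2^d$ elements. García Meixide, Wang, Schuler and van der Laan [1] propose to retain only the principal components of the design matrix. This reduction ignores the outcome but uses the joint distribution of the covariates.

We show that this second property gives a superpolynomial gain in the number of features. The gain requires knots formed from several observations, and holds for every design (Theorems 1–3). We then show that in fixed dimension the original principal components are essentially optimal, even when the variation norm must be preserved (Theorems 4 and 5). Only a small fraction of them is needed: about $n^{2/3}$ for zero-order splines and $n^{4/15}$ for first-order splines.

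### 1.1. Statistical estimation problem

We observe $n$ i.i.d. copies of $O=(X,Y)\sim P_0$ with $X\in[0,1]^d$. The law $P$ of $X$ is the *design*. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms. The risk of $\psi$ is $P_0L(\psi)$, where $L(\psi)(O)$ depends on $\psi(X)$ and $Y$.

A *screener* maps data to a linear working model. It is *outcome-blind* if it uses only the covariates and independent randomization. As in [1], $O^+$ hides logarithmic factors and $k^*=k+1$.

### 1.2. Smoothness classes and their spline representation

Let $\mathcal U_1$ be the disjoint union of $\{0,\dots,k\}$ and $[0,1]$. Put $\varphi(\tau,x)=x^\tau/\tau!$ at an isolated point $\tau$, and $\varphi(u,x)=I(x\ge u)(x-u)^k/k!$ for $u\in[0,1]$. On the knot space $\mathcal U=\mathcal U_1^d$, define
$$\phi(u,x)=\prod_{j=1}^d\varphi(u_j,x_j),\qquad 
D^{(k)}_M=\Big\{\int\phi(u,\cdot)\,d\mu(u):\|\mu\|\le M\Big\},$$
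where $\|\mu\|$ is the total variation of a signed measure. This is the spline representation of the ball of $k$-th order sectional variation [3], and we take it as the definition. For $k=0$, the basis functions are the orthant indicators $\phi_u(x)=I(x\ge u)$. No continuity is assumed.

### 1.3. PC working models

The space $\mathcal U$ consists of $(k+2)^d$ cubes $[0,1]^s$, with $s\subset\{1,\dots,d\}$. The HAL design matrix $H$ has one column for each cube and each knot $X_{i,s}$. Each pure monomial therefore appears $n$ times, as the intercept does in [7].

For any design matrix, let $E$ contain the retained right singular vectors, and put $\beta(\alpha)=E\alpha$. Following [1], PC-HAR, PC-HAL and PC-HAGL minimize the empirical risk under a bound on $\|\alpha\|_2$, $\|\alpha\|_1$ and $\|\beta(\alpha)\|_1$, respectively.

### 1.4. Historical context and literature review

Rates for risk minimization over the whole variation ball appear in [4, 5]. The analyses with observed knots in [3, 6] assume absolute continuity of the target. Kernel and PC versions are developed in [7, 8], and knot screeners are compared in [9]. The rates in [1] assume that a suitable PC representation has bounded variation norm.

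In growing dimension, polynomial regression learns Boolean conjunctions agnostically with $\exp O^+(\sqrt d)$ features [10]. This is essentially optimal for fixed features [11, 12], and Theorem 3(i) is an application of that method.

The closest antecedent of Theorem 1 is due to Diakonikolas, Kane and Ren [13]. They learn Boolean disjunctions agnostically in time $\exp O^+(d^{1/3})$ at fixed accuracy. The cube root, and the idea of combining sampled points with a low-degree polynomial, are theirs. Related tradeoffs occur in [14, 15]. The communication protocols of [16] include a fourth-root quantum bound, but presuppose a distribution on the knot as well as on the covariate.

Theorem 1 treats real covariates, for which there is a continuum of knots. It gives one explicit outcome-blind model for the whole variation ball. Its dependence on accuracy yields polynomial rates when $d=O(\log n)$. The tree in our construction follows the range trees of Chan [17].

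The fixed-dimension proof uses Smolyak spaces [18]. Stability of related projections has been studied in $L_2$ for ANOVA models [19] and in supremum norm for tensor product splines [20]; see also [21] for hyperbolic crosses. The main new step is an induction that moves a function into the leading PC space while keeping its variation bounded.

## 2. A gated screener that is valid for every design

Constants in Sections 2–4 are absolute.

### 2.1. The gated working model

Fix $d\ge2$ and $0<\epsilon\le1/2$ with $\ell=\log(d/\epsilon)\le d$. Put $\Lambda=\log(ed/\ell)$. For a sufficiently large constant $A$, set
$$n_0=\lceil e^{A\ell}\rceil,\quad b=\lceil e^{(A+1)\Lambda}\rceil,\quad h=\lceil \ell/\Lambda\rceil,\quad q=\lceil\log_2(b+2)\rceil,$$
$$\rho=(d^2\ell/\Lambda)^{1/3},\quad t=\lfloor dq/\rho\rfloor,\quad r=\min(d,\lceil q\rho\rceil),\quad D=\min(r,\lceil A\sqrt{r\ell}\rceil).$$
We call $X_1,\dots,X_{n_0}$ the *pilot points*.

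**Step 1: a tree of boxes.** Suppose a box contains $n'$ pilot points. Its *quantile grid* in coordinate $i$ consists of $0$, $1$ and, if $n'>0$, the order statistics of their $i$-th coordinates with ranks $\lceil an'/b\rceil$, $a=1,\dots,b$. Each open gap of this grid contains at most $n'/b$ of the points.

A node consists of a box $R$, an index $j$, and grids $\mathcal T_1,\dots,\mathcal T_d$. For $i\ge j$, $\mathcal T_i$ is the quantile grid of $R$. For $i<j$, it is inherited from the parent. The root has $R=[0,1]^d$ and $j=1$. For each $i\ge j$ and each open gap $F$ of $\mathcal T_i$, the node has a child with box $R\cap\{x_i\in F\}$ and index $i$. We stop at depth $h$.

**Step 2: gates.** At each node, take the coordinatewise minimum of any set of at most $t$ pilot points and round it down to the node's grid. The empty set gives $(1,\dots,1)$. Each resulting knot $c$ defines a *gate*
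$$G_c=\{x:\#\{j:x_j<c_j\}\le r\}.$$

**Step 3: low-order interactions.** The features are all functions
$$I(x\in R)\,I(x\in G_c)\prod_{j\in s}I(x_j<v_j),\qquad |s|\le D,\quad v_j\in\mathcal T_j,$$
over all nodes and their gates. Denote them by $g_1,\dots,g_m$.

**Theorem 1 (Outcome-blind reduction for every design).** *Let*
$$B=\exp\{C\,d^{1/3}\ell^{2/3}\Lambda^{4/3}\}.$$
*The pilot size, the number of features and the number of operations needed to construct them are at most $B$. For every design $P$, the following holds with probability at least $1-\epsilon^2$. For every $M$ and every $\psi\in D^{(0)}_M$, there is $\beta$ with*
$$\|\beta\|_1\le BM,\qquad \Big\|\psi-\sum_j\beta_jg_j\Big\|_P\le\epsilon M.$$

The exponent balances two costs. Up to logarithms, $d/r$ observations locate an orthant well enough that only $r$ coordinates of each point remain to be checked. Interactions of order $\sqrt r$ then check those coordinates. The costs agree when $r=d^{2/3}$.

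## 3. Convergence rates in growing dimension

We now apply the PC-HA estimators to the gated design matrix of the remaining $n-n_0$ observations, retaining all its nonzero components.

**Assumption 1 (Loss).** Let $M\ge1$. Either the loss is convex and 1-Lipschitz in $\psi(X)$ with $P_0|L(0)|<\infty$, or it is squared error and $|Y|\le M$.

**Theorem 2 (Polynomial-time oracle inequality).** *Suppose Assumption 1 holds, $n$ is sufficiently large, and*
$$\log n\le d\le c\,\frac{(\log n)^3}{(\log\log n)^6}.$$
*There is $\epsilon=\epsilon(n,d)$ for which $B\le n^{1/20}$ and each of the three gated PC-HA estimators, with radius $B^2M$, satisfies*
$$E\,P_0L(\hat\psi)-\inf_{\psi\in D^{(0)}_M}P_0L(\psi)\le CM^2\exp\Big\{-\frac{c\,(\log n)^{3/2}}{\sqrt d\,\log^2(ed/\log n)}\Big\}.$$

The right side tends to zero throughout this range for fixed $M$. Nothing is assumed about the design, and the model may be misspecified. Smaller $d$ is covered by adding constant covariates.

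Each estimator solves a convex program of polynomial size. By contrast, the HAL basis has superpolynomial size once $d/\log n\to\infty$. The gated fit need not have bounded sectional variation, and the constants have not been optimized for practical use.

## 4. Lower bounds in growing dimension

**Theorem 3 (Limits of three kinds of screener).**

*(i) Fixed features. Let $2\le m\le e^{cd}$. Let $\mathcal G$ be a fixed linear space of dimension at most $m$, or the ball of radius $m$ in a reproducing kernel Hilbert space with $K(x,x)\le1$. There are a design $P$ and a knot $u$ such that*
$$\inf_{g\in\mathcal G}\|g-\phi_u\|_P\ge\exp\{-C(1+\log^2m/d)\}.$$
*The one-dimensional marginals of $P$ depend only on $d$.*

*(ii) The original PC model. Multiply the columns of the zero-order matrix $H$ by deterministic weights depending only on interaction order. Fix $a>0$, let $n$ be large, and let $d\ge\log^2n$. There are $P$ and $u$ such that, almost surely, $\|g-\phi_u\|_P\ge c(a)>0$ for every $g$ that satisfies $\sum_ig(X_i)^2\le n^a$ and is spanned by components with eigenvalue at least $n^{-a}$ times the largest.*

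*(iii) All outcome-blind screeners. Let $L_m=\log_2(2m)$ and $d\ge4L_m$. Under the uniform design on $\{0,1\}^d$, every outcome-blind model $V$ of dimension at most $m$ satisfies*
$$\sup_{\psi\in D^{(0)}_1}E\inf_{g\in V}\|g-\psi\|_P^2\ge\tfrac1{18}\,9^{-L_m/\log_2(d/(2L_m))}.$$

Thus, at fixed small accuracy, fixed features need dimension $e^{c\sqrt d}$ even when the marginals are known, whereas $\exp O^+(d^{1/3})$ gated features suffice.

When $d=\kappa\log n$, Theorem 2 gives the rate $n^{-c/(\sqrt\kappa\log^2(e\kappa))}$. For large $\kappa$, part (i) with $m=n$ rules out anything faster than $n^{-C/\kappa}$ for fixed features.

By part (iii), outcome-blind models of polynomial size cannot have a polynomial rate over all designs when $d/\log n\to\infty$. We leave open whether they can remain consistent beyond dimension $\log^3n$.

## 5. The number of principal components in fixed dimension

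We return to the original matrix $H$, of any order $k$. Let $\mathcal E_m$ be the span of its leading $m$ PC basis functions.

**Assumption 2 (Design).** The integers $d\ge1$ and $k\ge0$ are fixed. The design has a density $p$ with $1/\bar p\le p\le\bar p$.

**Theorem 4 (Variation-preserving approximation).** *Under Assumption 2, for each $\delta>0$ there is $C=C(d,k,\bar p,\delta)$ such that the following holds with probability tending to one. For all $1\le m\le n$, all $M$ and all $\psi\in D^{(k)}_M$, some $\theta\in\mathcal E_m$ has spline coefficients $\beta$ satisfying*
$$\|\beta\|_1\le CM,\qquad \|\theta-\psi\|_P+\|\theta-\psi\|_n\le CM\,(n^\delta/m)^{k+1/2}.$$

The variation norm increases by only a constant factor. The function $\theta$ is in general not the orthogonal projection of $\psi$.

**Theorem 5 (Critical number of components).** *Suppose Assumption 2 holds, and put*
$$a_k=\frac{2k+2}{(2k+1)(2k+3)}.$$

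*(i) Let $Y$ be bounded and $\psi_0=E_0(Y\mid X)\in D^{(k)}_M$. Let $a_k<a\le1$ and $m=\lceil n^a\rceil$. Least squares PC-HAGL on $\mathcal E_m$, with any fixed radius at least $C(d,k,\bar p,a)M$, satisfies*
$$\|\hat\psi-\psi_0\|_P^2=O_P^+\big(n^{-2k^*/(2k^*+1)}\big).$$

*(ii) Every estimator with values in an outcome-blind model of dimension at most $m$ satisfies*
$$\sup_{\psi_0\in D^{(k)}_M}E\|\hat\psi-\psi_0\|_P^2\ge c(k,\bar p)\,M^2m^{-2k-1}.$$
*If $m\le n^a$ with $a<a_k$, it therefore misses the rate in (i) by a power of $n$.*

The first three thresholds are $2/3$, $4/15$ and $6/35$. Part (i) concerns PC-HAGL only.

## 6. Notation index

| Symbol | Description |
|---|---|
| $D^{(k)}_M$ | Ball of $k$-th order sectional variation |
| $H$, $\mathcal E_m$ | HAL design matrix and span of its leading $m$ components |
| $\ell$, $\Lambda$ | $\log(d/\epsilon)$ and $\log(ed/\ell)$ |
| $G_c$, $r$ | Gate with knot $c$, and its number of allowed violations |
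| $t$, $D$ | Observations per knot, and interaction order |
| $B$ | Size and coefficient bound in Theorem 1 |

## Appendix A. Proof of Theorem 1

We use two published results.

**Approximate degree** [22]. For $0<\eta\le1/3$, the least degree of a polynomial within $\eta$ of $I(z=0)$ on $\{0,1\}^r$ is of order $\min\{r,\sqrt{r\log(1/\eta)}\}$. Averaging over permutations turns it into a polynomial in $\sum_jz_j$, with no larger degree or error.

**The $\eta$-net theorem** [23]. Suppose a class of sets has at most $S$ traces on any $2n_0$ points, and $n_0\ge8/\eta$. With probability at least $1-2S\,2^{-n_0\eta/2}$, every set in the class with probability above $\eta$ contains a pilot point.

Since $1\le\Lambda\le2\ell$, we have $\ell\le h\Lambda\le3\ell$ and $h\le d$. Hence
$$W:=\binom{d+h}{h}\le(2ed/h)^h\le(2\Lambda e^\Lambda)^h\le e^{2\Lambda h}\le e^{6\ell},\qquad b^h>n_0. \tag{1}$$

**Lemma 1 (Decomposition of an orthant).** *Every orthant is a disjoint union of at most $W$ pieces. Each piece is either $R\cap\{x\ge v\}$, where $R$ is the box of a node and $v$ lies on that node's grid, or a box containing no pilot point.*

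**Proof.** Call $u$ a query at a node with index $j$ if $u_i\in\mathcal T_i$ for all $i<j$. Every $u$ is a query at the root.

Let $v$ be $u$ rounded up to the node's grid. If $u_i\notin\mathcal T_i$, then $i\ge j$. Let $F_i$ be the gap containing $u_i$, and put $u^{(i)}=(v_1,\dots,v_{i-1},u_i,\dots,u_d)$. Classifying points by the first coordinate in which $x_i<v_i$ gives
$$R\cap\{x\ge u\}=(R\cap\{x\ge v\})\ \sqcup\bigsqcup_{i:u_i\notin\mathcal T_i}\big(R\cap\{x_i\in F_i\}\cap\{x\ge u^{(i)}\}\big).$$
Each $u^{(i)}$ is a query at the corresponding child, so we can iterate to depth $h$.

The visited nodes are indexed by nondecreasing sequences in $\{1,\dots,d\}$ of length at most $h$. There are $W$ such sequences. A box at depth $h$ contains at most $n_0b^{-h}<1$ pilot points. □

**Lemma 2 (A few observations determine a gate).** *Let $v$ lie on the grid of a node. That node has a gate $G_c$ with $c\ge v$ that contains every pilot point $z\ge v$.*

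**Proof.** For each pilot point $z\ge v$, let $\zeta_j(z)\in\{0,\dots,2^q-1\}$ index the largest grid value not exceeding $z_j$. Maintain one integer interval for each coordinate, initially $\{0,\dots,2^q-1\}$, and an initially empty set of selected points. Until all intervals are singletons, repeat the following.

- Suppose some pilot point $z\ge v$ has $\zeta_j(z)$ in the lower half of more than $\rho$ nonsingleton intervals. Select $z$ and replace those intervals by their lower halves.
- Otherwise, replace every nonsingleton interval by its upper half.

There are $dq$ halvings in total, so at most $t$ points are selected. Let $c$ be their rounded minimum. Then $c\ge v$, because $v$ lies on the grid. Throughout the procedure, the index of $c_j$ is at most the upper endpoint of interval $j$.

The second move occurs at most $q$ times. For each pilot point $z\ge v$, it adds at most $\rho$ coordinates in which $\zeta_j(z)$ lies below the lower endpoint. The first move adds none. At termination the two endpoints agree, so $z_j<c_j$ in at most $q\rho$ coordinates. Thus $z\in G_c$. □

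**Approximation.** Put $\eta=e^{-8\ell}$. For large $A$, there is a polynomial $\pi$ of degree at most $D$ with $|\pi(z)-I(z=0)|\le\eta$ for $z=0,\dots,r$.

Fix $u$. For each piece $R\cap\{x\ge v\}$ in Lemma 1, choose $G_c$ by Lemma 2 and let $Z_v(x)=\#\{j:x_j<v_j\}$. Since $c\ge v$, we have $Z_v\le r$ on $G_c$. Summing over these pieces, define
$$f_u=\sum I_R\,I_{G_c}\,\pi(Z_v),\qquad S_u=\bigsqcup\big(R\cap G_c\cap\{x\ge v\}\big).$$
Then $|f_u-I_{S_u}|\le W\eta$ everywhere, and $S_u\subset\{x\ge u\}$.

The remainder of the orthant is a union of at most $W$ sets without pilot points. Each is a box, or a box minus a gate. This class has at most $2(2n_0+1)^{3d}$ traces on $2n_0$ points. Since $d\le e^\ell$, the $\eta$-net theorem applies with failure probability at most $e^{-2\ell}\le\epsilon^2$ when $A$ is large. Outside that event, simultaneously for all $u$,
$$\|f_u-\phi_u\|_P\le W\eta+\sqrt{W\eta}\le2e^{-\ell}\le\epsilon. \tag{2}$$

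**Coefficients.** Newton's formula gives
$$\pi(Z_v)=\sum_{i\le D}\Delta^i\pi(0)\sum_{|s|=i}\prod_{j\in s}I(x_j<v_j).$$
Here $|\Delta^i\pi(0)|\le2^{i+1}$, because $D\le r$. So $f_u$ lies in the working model, with coefficient sum at most $W2^{D+1}(ed/D)^D$.

**Counting.** Let $\Theta=d^{1/3}\ell^{2/3}\Lambda^{4/3}\ge\ell$. From $\Lambda\le q\le C\Lambda$ we obtain
$$t\ell\le C\Theta,\qquad \ell\le D\le C\Theta/\Lambda.$$
There are at most $W(b+1)^h\le e^{C\ell}$ nodes. Each has at most $(n_0+1)^t\le e^{C\Theta}$ gates, and at most
$$\{ed(b+2)/D\}^D\le e^{CD\Lambda}\le e^{C\Theta}$$
interactions. This bounds the size, the construction time and the coefficient sum by $B$.

Finally, $u\mapsto f_u$ takes finitely many values and is determined by comparisons of $u$ with grid values. For $\psi=\int\phi_u\,d\mu$, take $\int f_u\,d\mu$ and apply Minkowski's inequality to (2). □

## Appendix B. Proof of Theorem 2

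Put $y=\log n$ and $\Lambda_n=\log(ed/y)$. Choose
$$\ell=c_1y^{3/2}d^{-1/2}\Lambda_n^{-2},\qquad \epsilon=de^{-\ell}.$$
Then $\Lambda\le\{4+\log(1/c_1)\}\Lambda_n$. For small $c_1$, it follows that $\ell\le d$ and $B\le n^{1/20}$.

Also $\Lambda_n\le3\log y$. If the constant in the upper bound on $d$ is small, then $\ell\ge8\log y\ge2\log(2d)$. Hence $\epsilon\le e^{-\ell/2}\le1/2$.

Fix $\psi\in D^{(0)}_M$ and condition on the pilot points. Take $\beta$ from Theorem 1, or $\beta=0$ on its exceptional event. Under Assumption 1, the expected risk of this comparator exceeds that of $\psi$ by at most $CM^2\epsilon$.

Project $\beta$ onto the row space of the gated design matrix. The fitted values are unchanged, and all three PC-HA norms of the projection are at most $B^{3/2}M$. Each estimator therefore has empirical risk no larger than that of $\beta$.

All three feasible sets lie in $\{\|\beta\|_2\le B^2M\}$, and the feature vector has Euclidean norm at most $\sqrt B$. The corresponding functions are bounded by $B^{5/2}M$ and have Rademacher complexity at most $B^{5/2}M/\sqrt{n-n_0}$. On this range the loss is $4B^{5/2}M$-Lipschitz.

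Symmetrization and contraction now bound the excess risk by
$$CM^2(\epsilon+B^5n^{-1/2})\le CM^2(e^{-\ell/2}+n^{-1/4}).\qquad\square$$

## Appendix C. Proof of Theorem 3

**Part (i).** We use the pattern matrix construction [11]. Let $r=\lfloor d/4\rfloor$ and $\eta=\exp\{-A(1+\log^2m/d)\}$. Take $A$ large and then $c$ small. The approximate degree $D$ from Appendix A then satisfies $3m2^{-D/2}\le\eta/2$.

By linear programming duality, there is $\gamma:\{0,1\}^r\to\mathbb R$ with $\sum|\gamma|=1$ and $\gamma(0)\ge\eta$ that is orthogonal to all polynomials of degree below $D$.

Divide $4r$ coordinates into $r$ blocks, each indexed by $\{0,1\}^2$. Identify $(a,w)\in\{0,1\}^r\times\{0,1\}^r$ with the point that is zero at position $(a_j,w_j)$ of block $j$ and one elsewhere. Let $U$ be uniform on these points.

For $\omega\in\{0,1\}^{r\times2}$, put $z_j=w_j\oplus\omega_{j,a_j}$. Then $I(z=0)=\phi_u$, where $u$ is one exactly at the positions $(i,1-\omega_{j,i})$, $i\in\{0,1\}$, of each block $j$. Define
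$$\Gamma_\omega(a,w)=2^{-r}\gamma(z),\qquad P_\omega=\tfrac13\big(|\Gamma_\omega|+|\Gamma_{1-\omega}|+U\big).$$
Under $P_\omega$, each block coordinate is zero with probability $1/4$.

Expand $g(a,w)=\sum_S\hat g_a(S)\chi_S(w)$ in Walsh characters. The numbers $\tilde\gamma(S)=\sum_z\gamma(z)\chi_S(z)$ are bounded by one and vanish for $|S|<D$. We have
$$\langle\Gamma_\omega,g\rangle=\sum_{|S|\ge D}\tilde\gamma(S)\sum_{a_S}2^{-|S|}E\{\hat g_a(S)\mid a_S\}\prod_{j\in S}(-1)^{\omega_{j,a_j}}.$$
The characters of $\omega$ in this sum are distinct. Parseval's identity and Jensen's inequality give
$$E_\omega\langle\Gamma_\omega,g\rangle^2\le2^{-D}\|g\|_U^2. \tag{3}$$

In the kernel case, sum (3) over an orthonormal basis of the Hilbert space. Since $K(x,x)\le1$, some $\omega$ has $|\langle\Gamma_\omega,g\rangle|\le m2^{-D/2}$ throughout $\mathcal G$.

In the linear case, use an $L_2(U)$-orthonormal basis. Some $\omega$ then has $|\langle\Gamma_\omega,g\rangle|\le\sqrt m\,2^{-D/2}\|g\|_U$. We need only consider $\|g-\phi_u\|_{P_\omega}\le1$, which implies $\|g\|_U\le3$.

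In both cases,
$$\eta/2\le\langle\Gamma_\omega,\phi_u-g\rangle\le3\|\phi_u-g\|_{P_\omega}.$$

**Part (ii).** Use the same designs, whose points all have exactly $r$ zeros. Identify a binary vector with its set of ones, and write $x^\tau=\prod_{j\in\tau}x_j$. If $w_{|s|}$ are the squared column weights, the HAL kernel is
$$K_n(x,x')=\sum_i\sum_{\tau\subset X_i}\kappa_{|\tau|}x^\tau x'^\tau,\qquad \kappa_j=\sum_l\binom rlw_{j+l}.$$
Thus $K_n\preceq n\bar K$, where $\bar K=\sum_{|\tau|\le d-r}\kappa_{|\tau|}x^\tau x'^\tau$ is deterministic. It has constant diagonal $\bar\kappa$ on the support. If $\bar\kappa=0$, the model is $\{0\}$ and part (i) applies.

Otherwise, the largest eigenvalue of the Gram matrix is at least $K_n(X_1,X_1)\ge\bar\kappa$. Every $g$ in the statement therefore has $\|g\|_{K_n}^2\le n^{2a}/\bar\kappa$, and so $\|g\|^2_{\bar K/\bar\kappa}\le n^{2a+1}$. Apply the proof of part (i) with $m=n^{a+1}$.

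**Part (iii).** Let $j=\lceil L_m/\log_2(d/(2L_m))\rceil\le2L_m$. There are $\binom dj\ge(d/j)^j\ge2m$ Walsh characters of order $j$. They are orthonormal, and each has variation norm at most $3^j$.

Their squared projections onto $V$ sum to at most $m$. One of them therefore has expected squared distance at least $1/2$ from $V$. Divide it by $3^j$. □

## Appendix D. Proof of Theorem 4

The parameters $t$, $K$ and $b$ are local to this appendix. Choose an integer $t$ with $(2d+2)(t+1)/t^2\le\min(\delta,1)$, and put $K=t^2$ and $b=\lfloor n^{1/K}\rfloor$. Constants may depend on $d,k,\bar p,t$, and $n$ is large.

### D.1. Operators and piecewise polynomial spaces

Call $\mathcal U$ and $\mathcal X=[0,1]^d$ the two *sides*. Each constituent cube $[0,1]^s$ carries Lebesgue measure, the law of $X_s$, and the empirical measure of the $X_{i,s}$. A cube of dimension zero has unit mass. On either side, let $\nu_n$ be the sum of the empirical measures. Write $\|\cdot\|_q$ and $\|\cdot\|_{q,n}$ for the Lebesgue and empirical norms.

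For a measure $\mu$ on one side, $T\mu=\int\phi\,d\mu$ is a function on the other. Put $\mathsf Ag=T(g\nu_n)$. The two versions of $\mathsf A$ are adjoint in the empirical inner products.

The operator from $\mathcal U$ to $\mathcal X$ represents $H/n$. Its right singular vectors are the PC loadings, and $g$ corresponds to spline coefficients $g/n$, with $L_1$ norm $\|g\|_{1,n}$.

Let $Q$ project off the leading $m$ singular vectors on either side. Let $\varsigma$ be the next singular value, or zero if there is none. Then
$$\|Q\mathsf Ag\|_{2,n}\le\varsigma\|Qg\|_{2,n}. \tag{4}$$

The cells of level $\mathbf l=(l_j)$ have side lengths $b^{-l_j}$. They are half-open except at the right boundary. Let $E^j_l$ be Lebesgue projection, in coordinate $j$, onto piecewise polynomials of degree at most $k$ at level $l$. Put $E^j_{-1}=0$ and
$$E_{\mathbf l}=\prod_jE^j_{l_j},\qquad \Delta^j_l=E^j_l-E^j_{l-1},\qquad \Pi_J=\sum_{|\mathbf l|\le J}\prod_j\Delta^j_{l_j}.$$
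Here $|\mathbf l|=\sum_jl_j$, and always $0\le J\le K-1$. The operator $\Pi_J$ projects onto $V_J=\sum_{|\mathbf l|\le J}\operatorname{ran}E_{\mathbf l}$, which has dimension at most $Cb^J$. On $\mathcal U$, these definitions apply cube by cube.

We use repeatedly that $\Pi_J$ is a signed sum of at most $C$ operators $E_{\mathbf l}$ with $|\mathbf l|\le J$. The kernel of $E_{\mathbf l}$ vanishes between different cells and is bounded by $Cb^{|\mathbf l|}$.

With probability tending to one, the following hold on every cube:

- **(a)** Each cell $R$ with $|\mathbf l|\le K-1$ has empirical mass at most $C|R|$.
- **(b)** Every $v\in V_{K-1}$ satisfies $\big|\|v\|_n^2-\|v\|_P^2\big|\le b^{-1/3}\|v\|_P^2$.

Statement (a) follows from Chernoff's inequality and a union bound. For (b), the matrix Chernoff bound [24] gives failure probability at most $2\dim(V)e^{-cn\eta^2/S}$ for relative error $\eta\le1$, provided $\|v\|_\infty^2\le S\|v\|_P^2$ on $V$. Here $S\le Cb^{K-1}$. We work on this event.

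### D.2. Transferring a measure to the sample

**Lemma 3 (Weighted projection).** *On each cube, the $L_2(P)$ projection onto $V_J$ has norm at most $C$ on both $L_\infty$ and $L_1$.*

**Proof.** Let $v$ be the projection of $f$, where $|f|\le1$. Let $N_{\mathbf l}$ be the largest root mean square of $v$ over a cell of level $\mathbf l$. Clearly $N_{\mathbf 0}\le C$.

For $0<|\mathbf l|\le J$, write $v=v'+v''$, where
$$v'=\prod_{j:l_j>0}(I-E^j_{l_j-1})v=\sum_{\mathbf l'\ge\mathbf l,\ |\mathbf l'|\le J}\prod_j\Delta^j_{l'_j}v.$$
For any cell $R$ of level $\mathbf l$, we have $I_Rv'\in V_J$. Thus $\int_R(f-v''-v')v'\,dP=0$, and
$$\|I_Rv'\|_P\le\|I_R(f-v'')\|_P.$$

The function $v''$ is a signed sum of terms $\prod_{j\in S}E^j_{l_j-1}v$ over nonempty $S\subset\{j:l_j>0\}$. By the kernel bound and Jensen's inequality, such a term has root mean square at most $CN_{\mathbf l-1_S}$ on $R$. Hence
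$$N_{\mathbf l}\le C\Big(1+\sum_SN_{\mathbf l-1_S}\Big).$$

Induction bounds every $N_{\mathbf l}$ with $|\mathbf l|\le J$. Since $v=\Pi_Jv$ and $|E_{\mathbf l}v|\le CN_{\mathbf l}$, we obtain $|v|\le C$. Self-adjointness and the density bounds give the $L_1$ statement. □

Write $\mu\perp V_J$ if $\int v\,d\mu=0$ for all $v\in V_J$.

**Lemma 4 (Moment matching).** *For every finite signed measure $\mu$ on either side, there is $G\in V_J$ with*
$$\mu-G\nu_n\perp V_J,\qquad \|G\|_1+\|G\|_{1,n}\le C\|\mu\|.$$

**Proof.** Work on one cube. On $V_J$, define $\mathsf PG=\Pi_J(G\,dP)$ and $\mathsf P_nG=\Pi_J(G\,d\nu_n)$.

By (a) and $G=\Pi_JG$, we have $\|G\|_{1,n}\le C\|G\|_1$. So $\mathsf P_n$ is bounded on $L_1$. The same is true of $\mathsf P^{-1}$ by Lemma 3, because $\mathsf P^{-1}f$ is the weighted projection of $f/p$.

The operator $\mathsf R=I-\mathsf P^{-1}\mathsf P_n$ therefore has $L_1$ norm at most $C$. By (b), its $L_2(P)$ norm is at most $b^{-1/3}$. Since $\|G\|_2\le Cb^{K/2}\|G\|_1$ on $V_J$,
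$$\|\mathsf R^{2K}\|_{1\to1}\le Cb^{K/2-2K/3}\le1/2.$$
The Neumann series shows that $\mathsf P_n^{-1}$ is bounded on $L_1$. Take $G=\mathsf P_n^{-1}\Pi_J\mu$. □

### D.3. Direct and inverse estimates

**Lemma 5 (Direct estimate).** *If $\mu\perp V_J$ on either side, then for $q=1,2$,*
$$\|T\mu\|_q+\|T\mu\|_{q,n}\le Cb^{-(J-d)(k+1/q)}\|\mu\|.$$
*If $m\ge b^{J+1}$, then $\varsigma\le Cb^{-(J-d)k^*}$.*

**Proof.** Group multi-indices by the first coordinate at which their partial sum exceeds $J$. This gives the standard identity [18]
$$I-\Pi_J=\sum_j\ \sum_{l_1+\dots+l_{j-1}\le J}\Delta^1_{l_1}\cdots\Delta^{j-1}_{l_{j-1}}\big(I-E^j_{J-l_1-\dots-l_{j-1}}\big).$$

Apply $I-E_l$ to a truncated power, in either variable. The result vanishes unless $u$ and $x$ share a level-$l$ interval, and it is bounded by $Cb^{-kl}$. On the monomials, $I-E_l$ vanishes. For $l\ge1$, use $\Delta_l=(I-E_{l-1})-(I-E_l)$.

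On each knot cube, $(I-\Pi_J)\phi$ is thus a sum of at most $C$ kernels. Each has a level with $J-d\le|\mathbf l|\le J$, is bounded by $Cb^{-k|\mathbf l|}$, and vanishes unless $u$ and $x_s$ share a cell of that level.

Minkowski's inequality and (a) give the first claim. Schur's test bounds the empirical operator norm of this remainder by $Cb^{-(J-d)k^*}$. The kernel $\Pi_J\phi$ has rank at most $Cb^J\le m$, which gives the second claim. □

**Lemma 6 (Inverse estimate).** *Let $J\le K-2$ and let $G\in V_J$ on either side. There is a measure $\mu'$ on the other side with*
$$\|\mu'\|\le Cb^{(J+d)k^*}\|G\|_1,\qquad \|T\mu'-G\|_{1,n}\le Cb^{-1}\|G\|_1.$$

**Proof.** Expand $G=\Pi_JG$ into terms $|R|^{-1}\prod_jI_{F_j}\pi_j$. Here $R=\prod_jF_j$ is a cell of volume at least $b^{-J}$, and $\pi_j$ is a polynomial of degree at most $k$ bounded by one on $F_j$. The coefficient sum is at most $C\|G\|_1$, so it suffices to treat one term.

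Replace $I_F\pi$ by $f=\chi\pi$. The smooth cutoff $\chi$ is supported inside $F$ and equals one except on its first and last subintervals of length $|F|/b$. Then $\|f^{(k+1)}\|_1\le C(b/|F|)^k$.

On $\mathcal X$, Taylor's formula represents $f$ by the knot measure $f^{(k+1)}(u)\,du$.

On $\mathcal U_1$, let $f$ be any smooth function vanishing near $1$. The measure $(-1)^{k+1}f^{(k+1)}(x)\,dx$ has transform $f(u)$ on $[0,1]$, and $(-1)^{k-\tau}f^{(k-\tau)}(0)$ at the isolated point $\tau$. This handles $f=\chi\pi$, for which the isolated values vanish.

For a factor that is the indicator of an isolated point $\tau$, take $f(u)=\chi_0(bu)(-u)^{k-\tau}/(k-\tau)!$. Here $\chi_0$ is smooth, equals one near $0$, and vanishes on $[1/2,\infty)$. The measure has norm at most $Cb^k$. Its transform is the required indicator plus a bounded function supported in $[0,1/b)$.

Take the product of these measures and divide by $|R|$. Its norm is at most $C|R|^{-k^*}b^{dk}$. The error in its transform is bounded by $C/|R|$ and is supported on at most $C$ cells of volume $|R|/b$. Now use (a). □

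### D.4. Moving into the leading components

**Lemma 7.** *Let $0\le i\le t$ and $J+i(2d+1)\le J^*\le K-1$. For every finite signed measure $\mu$ on either side, there is $g$ on the same side with*
$$\mu-g\nu_n\perp V_J,\qquad \|g\|_{1,n}\le C\|\mu\|,\qquad \|Qg\|_{2,n}\le C\sqrt n\,(\varsigma b^{J^*k^*})^i\|\mu\|.$$

**Proof.** We induct on $i$ for both sides together. For $i=0$, use Lemma 4 and $\|g\|_{2,n}\le\sqrt n\|g\|_{1,n}$.

For $i\ge1$, obtain $G$ from Lemma 4 and then $\mu'$ from Lemma 6. Apply the induction hypothesis to $\mu'$ at level $J+2d+1$. Call the resulting function $f$, and put $g_0=\mathsf Af$. By Lemma 5,
$$\|g_0-T\mu'\|_{1,n}\le Cb^{-(J+d+1)k^*}\|\mu'\|\le Cb^{-1}\|\mu\|.$$
Hence $\|g_0-G\|_{1,n}\le\|\mu\|/2$ for large $n$, and $\|g_0\|_{1,n}\le C\|\mu\|$. Inequality (4) and $\|\mu'\|\le Cb^{J^*k^*}\|\mu\|$ give the required bound on $Qg_0$.

The measure $\mu_1=(G-g_0)\nu_n$ has at most half the norm of $\mu$, and $\mu-g_0\nu_n-\mu_1\perp V_J$. Repeat the construction with $\mu_1$ and sum the resulting geometric series. □

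**Conclusion of the proof.** Let $J_m=\lfloor\log_bm\rfloor$, which is at most $K$ for large $n$. Put
$$J^*=J_m-1-d-t,\qquad J=J^*-t(2d+1).$$
The choice of $t$ gives $b^{J-d}\ge m/n^\delta$. If $J<0$, then $m\le n^\delta$ and $\theta=0$ suffices.

Otherwise, Lemma 5 at level $J_m-1$ gives $\varsigma b^{J^*k^*}\le Cb^{-tk^*}$. Write $\psi=T\mu$ with $\|\mu\|\le M$, and apply Lemma 7 with $i=t$. Then
$$\|Qg\|_{1,n}\le C\|Qg\|_{2,n}\le CM\sqrt n\,b^{-Kk^*}\le CMn^{-k-1/2}.$$

Set $\theta=\mathsf A(g-Qg)\in\mathcal E_m$. Its spline coefficients have $L_1$ norm at most $CM$, and
$$\psi-\theta=T(\mu-g\nu_n)+\mathsf AQg.$$
Lemma 5 bounds the first term by $CM(n^\delta/m)^{k+1/2}$ in both norms. Since $|\phi|\le1$, the second is uniformly at most $CMn^{-k-1/2}$. □

## Appendix E. Proof of Theorem 5

**Part (i).** Apply Theorem 4 with $\delta=a-a_k$. It gives a feasible $\theta$ that depends on the data only through the covariates and satisfies
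$$\|\theta-\psi_0\|_n^2=O(e_n),\qquad e_n=n^{-2k^*/(2k^*+1)}.$$
Conditionally on the covariates, $P_n(Y-\psi_0)(\theta-\psi_0)$ has mean zero and variance $O(e_n/n)$. Therefore
$$P_nL(\hat\psi)\le P_nL(\theta)\le P_nL(\psi_0)+O_P(e_n).$$

The estimator lies in a fixed variation ball. That ball has bracketing entropy $O^+(\eta^{-1/k^*})$ at scale $\eta$, by [25] for $k=0$ and [3] for $k\ge1$.

For bounded least squares, an estimator in a class with this entropy that satisfies the last display has squared error $O_P^+(e_n)$ [26, Theorem 3.2.5 and Lemma 3.4.2].

**Part (ii).** Take $2m$ disjointly supported translates of a degree-$k$ B-spline in $x_1$, each with support length $1/(2m)$. Normalize their variation norms to $M$. They are orthogonal in $L_2(P)$ and have squared norms at least $cM^2m^{-2k-1}$.

After normalization in $L_2(P)$, their squared projections onto the working model sum to at most $m$. The law of the model does not depend on the target. Hence one of them has expected squared distance from the model at least half its squared norm. □
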